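# Neural Fitting under Arbitrary Outliers: Two Hebbian Units Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, an arbitrarily small fraction of outliers can hold a single anti-Hebbian neuron at a wrong fit, whichever robust criterion it uses. We show that two Hebbian neurons acting as a gate on its input give protection that does not depend on the dimension. The pair forms one complex-valued unit that ascends $E\log(1+|u^Tx|^2)-\lambda\|u\|^2$. For every outlier distribution, every stable point of this criterion defines a gate that bounds the second moment in all directions and passes nearly all inliers. No gate based on one real projection can do this. The on-line rule reaches such a gate in polynomial time.

Behind the gate, the anti-Hebbian neuron fits a hyperplane to within the inlier noise level from any initial value outside a narrow band. With quadratic inputs to the gate, the restriction on the initial value disappears. The same unit estimates a mean in one pass with $O(n)$ stored numbers, with the optimal order of error for every outlier fraction below one half.

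## 1 Introduction

Hebbian learning extracts principal components from a stream of inputs (Oja, 1982). Anti-Hebbian learning extracts minor components, and so fits hyperplanes. Oja and Wang (1996) proposed to make this fit robust by giving the neuron a sigmoidal nonlinearity. For independent inputs, they gave conditions under which a coordinate axis is stable, and they noted that other stable limits may exist. In their line fitting example, the nonlinearity delays the switch to the wrong line, but distant outliers still force it. This leaves open whether a small Hebbian network can resist arbitrary outliers, and whether all its stable limits can be controlled.

Later work on hyperplane fitting treats randomly scattered outliers (Zhu et al., 2018), or tolerates an outlier fraction of order $1/n$ in dimension $n$, as Tyler's estimator does (Lerman and Zhang, 2026). Guarantees that are independent of the dimension came from filtering and convex programming (Diakonikolas et al., 2016, 2019; Ivkov and Kothari, 2022). Three lines of that work are closest to ours.

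- Cheng et al. (2020) and Zhu et al. (2022) found nonconvex criteria for robust estimation without bad stationary points. These have one variable per data point and contain an eigenvalue problem.
- Diakonikolas et al. (2022, 2023) gave one-pass algorithms for the mean and the principal component. They store polylogarithmically many filter vectors and require a small outlier fraction.
- Chen et al. (2025) obtained the optimal error for the mean up to outlier fraction $1/2$ by sum-of-squares programming.

We show that the whole filter can be replaced by any stable point of one smooth expectation with $2n$ parameters. To our knowledge, no criterion with $O(n)$ parameters was known to have this property. The error rates below are of known orders. What is new is that a fixed number of neurons attains them, and that the gate has no bad stable state.

The proof uses the subharmonicity of $\log(1+|z|^2)$. A related use of complex logarithms occurs in Ortega-Moreno's (2021) proof of the complex plank theorem of Ball (2001). Summing a Hessian over output directions is familiar from low-rank semidefinite programming (Mei et al., 2017), and harmonic potentials were used to exclude local minima by Panigrahy et al. (2018). The nonlinearity itself appears in complex independent component analysis (Bingham and Hyvärinen, 2000).

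Section 2 defines the learning rules and Section 3 analyzes the gate. Section 4 applies it to fitting. The convergence proofs for the gate are in the Appendix.

## 2 The outlier model and the gated learning rules

Inputs $x\in\mathbb R^n$, $n\ge2$, are drawn independently from

$$P=(1-p)D+pQ,\qquad 0<p<1. \tag{1}$$

Here $D$ is the inlier distribution and $Q$ is arbitrary. We write $E$ for expectation under $P$, and $E_D$, $E_Q$ for the two parts. All moments are assumed finite, but those of $Q$ enter none of the error bounds. A training set in which an adversary has chosen a fraction $p$ of the points is covered by taking $P$ to be its empirical distribution.

The fitting neuron has a unit weight vector $w$, output $y=w^Tx$, and nonlinearity $g=f'$. It learns by

$$w_{k+1}=\frac{w_k-\gamma\,q(x_k)g(y_k)x_k}{\|w_k-\gamma\,q(x_k)g(y_k)x_k\|}, \tag{2}$$

where $q(x)\in[0,1]$ is a gating signal. For $q\equiv1$, this agrees to first order in $\gamma$ with the rule of Oja and Wang on the unit sphere, and it descends $E f(w^Tx)$.

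The gate has two real weight vectors, which we combine as the real and imaginary parts of $u\in\mathbb C^n$. Its output and gating signal are

$$z=u^Tx,\qquad q(x)=\frac1{(1+|z|^2)^2}. \tag{3}$$

It learns by a Hebbian rule with weight decay $\lambda>0$:

$$u_{k+1}=u_k+\gamma\left[\frac{z_k}{1+|z_k|^2}\,x_k-\lambda u_k\right]+\sqrt{\gamma T}\,\xi_k. \tag{4}$$

The $\xi_k$ are independent standard Gaussian vectors in $\mathbb C^n=\mathbb R^{2n}$, and $T$ is a small noise level. The gate is trained first and then held fixed while (2) runs, and the two rules have separate learning rates.

The average of the bracket in (4) is the real gradient of

$$J(u)=\tfrac12E\log(1+|u^Tx|^2)-\tfrac\lambda2\|u\|^2. \tag{5}$$

We call $u$ **$\delta$-stable** if

$$\|\nabla J(u)\|\le\delta\sqrt\lambda,\qquad \nabla^2J(u)\preceq\delta\lambda I,$$

and **stable** if this holds with $\delta=0$. Every local maximum of $J$ is stable in this sense, and so is every Lyapunov stable equilibrium of $du/dt=\nabla J(u)$.

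For $K\ge1$, we call $u$ a **$K$-gate** if

$$E\{q(x)xx^T\}\preceq K\lambda I,\qquad \lambda\|u\|^2\le4p. \tag{6}$$

The first condition limits what the outliers can do. The second keeps the gate open for the inliers.

## 3 Asymptotic analysis of the gate

The basic result describes all stable points at once.

**Theorem 1.** *For any distribution (1), every $\delta$-stable point with $0\le\delta\le1$ satisfies*

$$E\{q(x)xx^T\}\preceq(1+\delta)\lambda I, \tag{7}$$

$$\lambda\|u\|^2\le E_D|z|^2+p+2\delta. \tag{8}$$

*If $E_D\{xx^T\}\preceq\Lambda I$, $\lambda\ge2\Lambda$ and $\delta\le p/2$, then $u$ is a 2-gate.*

*Proof.* In the complex plane,

$$\Delta\log(1+|z|^2)=\frac4{(1+|z|^2)^2}. \tag{9}$$

Fix a real unit vector $v$. Moving $u$ along $v$ or along $iv$ moves $z$ along the real or the imaginary axis, at speed $v^Tx$ in both cases. Adding the two second derivatives gives

$$\nabla^2J(v,v)+\nabla^2J(iv,iv)=2E\{q(x)(v^Tx)^2\}-2\lambda.$$

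The left side is at most $2\delta\lambda$, which proves (7).

The radial derivative is

$$\langle\nabla J(u),u\rangle=E\frac{|z|^2}{1+|z|^2}-\lambda\|u\|^2. \tag{10}$$

With $t=\sqrt\lambda\|u\|$, this gives $t^2\le1+\delta t$, so $t\le2$. The fraction in (10) is at most $|z|^2$ on inliers and at most $1$ on outliers. This proves (8). Under the last assumptions, $E_D|z|^2\le\lambda\|u\|^2/2$, and (6) follows. ∎

Thus the gate sees only two projections of the input, yet it controls all $n$ directions. Consequently it protects every learning rule with a bounded nonlinearity.

**Corollary 1.** *Let $E_D\{xx^T\}\preceq\Lambda I$, let $\lambda=2\Lambda$, and let $u$ be a $K$-gate. For every measurable $h$ with $|h|\le1$,*

$$\big\|E\{q(x)h(x)x\}-(1-p)E_D\{h(x)x\}\big\|\le(2+\sqrt{2K})\sqrt{p\Lambda}. \tag{11}$$

*Proof.* Let $v$ be a unit vector. By Cauchy–Schwarz and (6),

$$pE_Q\{q|v^Tx|\}\le\sqrt{2Kp\Lambda}.$$

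Since $(1-q)^2\le1-q\le2|z|^2$, we have $E_D(1-q)^2\le2\Lambda\|u\|^2\le4p$. Hence

$$E_D\{(1-q)|v^Tx|\}\le2\sqrt{p\Lambda}.$$

Adding the two bounds proves (11). ∎

With $h(x)=g(w^Tx)$, this says that the averaged field of (2) is within $O(\sqrt{p\Lambda})$ of the outlier-free field. The bound is uniform in $w$, $Q$ and $n$.

The next two theorems show that a gate is actually learned.

**Theorem 2.** *Suppose $\|x\|\le R$.*

*(a) For almost every initial value, the solution of $du/dt=\nabla J(u)$ converges to a stable point.*

*(b) Let $\delta,\eta\in(0,1)$. There are $\gamma$, $T$ and $N$, depending only on $n,R,\lambda,\delta,\eta$, such that rule (4), started at zero and stopped at a uniformly random time below $N$, ends at a $\delta$-stable point with probability at least $1-\eta$. The number $N$ is polynomial in $n$, $R^2/\lambda$, $1/\delta$ and $1/\eta$.*

Our polynomial in (b) has a high degree. One auxiliary linear Hebbian neuron gives a much faster schedule.

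**Theorem 3.** *Suppose $\|x\|\le R$, $E_D\{xx^T\}\preceq\Lambda I$, $\lambda\ge2\Lambda$ and $\rho=R^2/\lambda\ge2$. There is an absolute constant $K_0$ and a one-pass procedure with $3n$ weights that finds a $K_0$-gate with probability at least $0.99$. It uses*

$$O\big((1+p\rho\log\rho)\,\rho\log^2n\big)$$

*inputs and $O(n)$ operations per input.*

Boundedness is a mild requirement. Replacing every input with $\|x\|^2>n\Lambda/p$ by zero affects at most a fraction $p$ of the inliers, and adds at most $\sqrt{p\Lambda}$ to (11). Theorem 3 then uses $O(n^2p^{-1}\log^3(n/p))$ inputs.

One real unit cannot do the same work, either as a gate or as a fitting neuron.

**Theorem 4.** *Fix $p\in(0,1)$.*

*(a) Let $D=N(0,I)$ and $Q=N(0,\operatorname{diag}(r^2,r^2,1,\dots,1))$, with $r\ge1$. Let $a\in\mathbb R^n$, and let $\chi(a^Tx)\in[0,1]$ be any gating signal with $E_D\chi\ge1/2$. Then $\|E\{\chi\,xx^T\}\|\ge pr/2$.*

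*(b) Let $f$ be even, continuous, nondecreasing in $|y|$, and of at most quadratic growth, with $f(1)>f(0)$. Let $D=N(0,I-e_1e_1^T)$ and $\theta_0\in(0,\pi/2)$. For large $n$, there are outliers of length $\sqrt n$ for which $Ef(w^Tx)$ has a local minimum on the sphere at angle $\theta_0-o(1)$ from the true normal.*

*Proof.* (a) We may take $\|a\|=1$. Under $Q$, the variable $a^Tx$ is centered Gaussian with variance in $[1,r^2]$. Its density is therefore at least $1/r$ times the standard one, and $E_Q\chi\ge1/(2r)$. Choose a unit vector $v\perp a$ in the first coordinate plane. Under $Q$, the variable $v^Tx$ has variance $r^2$ and is independent of $a^Tx$. Thus $E\{\chi\,(v^Tx)^2\}\ge pr/2$.

(b) Put the outliers at $\pm\sqrt n\,a$, where $a=-\sin\theta_0\,e_1+\cos\theta_0\,e_2$. If $w$ makes angle $\theta$ with the line $\mathbb Re_1$, the criterion is

$$(1-p)\Phi(\theta)+pf(\sqrt n\,a^Tw).$$

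Here $\Phi(\theta)$ is the mean of $f$ under $N(0,\sin^2\theta)$, which is continuous and strictly increasing.

On the band $|a^Tw|\le n^{-1/2}$ we have $\theta\ge\theta_0-\arcsin n^{-1/2}$. On its boundary the criterion is therefore at least $(1-p)\Phi(\theta_0)+pf(1)-o(1)$. At the interior point $\cos\theta_0\,e_1+\sin\theta_0\,e_2$ it equals $(1-p)\Phi(\theta_0)+pf(0)$. For large $n$, the minimum over the band is attained in its interior, at an angle $\theta\le\theta_0$. ∎

In (b) the inliers are noiseless and the outliers have the length of a typical inlier. Discarding long inputs does not help.

## 4 Robust fitting behind the gate

### 4.1 The nonlinear anti-Hebbian neuron

Let $w_*$ be the unit normal of the true hyperplane. Define the noise level and the spread of the inliers by

$$\sigma=E_D|w_*^Tx|,\qquad \tau=\min_{v\perp w_*,\ \|v\|=1}E_D|v^Tx|.$$

No independence or Gaussianity is assumed. Suppose that $|g|\le1$ and $yg(y)\ge|y|-1/\beta$. This holds for $g(y)=\tanh(\beta y)$, and for the sign function with $\beta=\infty$.

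**Theorem 5.** *Under the assumptions of Corollary 1, let $\|x\|\le R$, $\tau>0$ and $\varepsilon>0$. Suppose that*

$$b:=\frac{2(2+\sqrt{2K})\sqrt{p\Lambda}}{\tau}\le\frac1{10},\qquad \frac{2\sigma+1/\beta}{\tau}\le\varepsilon\le\frac1{10}.$$

*Start rule (2) from any unit vector with $w_0^Tw_*\ge b+4\varepsilon$. For $\eta\in(0,1)$ and a small absolute constant $c_*$, take*

$$\gamma=c_*\eta\tau\varepsilon^5/R^2,\qquad N=\lceil3/(\gamma\tau\varepsilon)\rceil.$$

*Then $\sin\angle(w_N,w_*)\le5\varepsilon$ with probability at least $1-\eta$.*

*Proof.* Write $c=w^Tw_*$ and $s=\sqrt{1-c^2}$. Expanding (2) gives

$$c_{k+1}-c_k=\gamma\,q(x_k)g(y_k)(c_kw_k-w_*)^Tx_k+O(\gamma^2R^2). \tag{12}$$

Since $E_D|y|\ge s\tau-\sigma$, for $c\ge0$ we have

$$E_D\{g(y)(cw-w_*)^Tx\}\ge c(s\tau-\sigma-1/\beta)-\sigma\ge\tau(cs-\varepsilon).$$

Also $\|cw-w_*\|=s$, and $p<1/2$ because $\tau^2\le\Lambda$ and $b\le1/10$. By (11), the conditional mean of the first term in (12) is at least

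$$\gamma(1-p)\tau\,[s(c-b)-\varepsilon].$$

Let $c_+=\sqrt{1-16\varepsilon^2}$ and $\mathcal I=[b+3\varepsilon,c_+]$. For $c\in\mathcal I$ we have $s(c-b)\ge2\varepsilon$, as one sees by treating $s\ge1/\sqrt2$ and $c\ge1/\sqrt2$ separately. The drift in $\mathcal I$ is therefore at least $\gamma\tau\varepsilon/2$.

Up to time $N$, the martingale part of (12) has variance at most $N\gamma^2R^2=O(c_*\eta\varepsilon^4)$. The remainders have a sum of the same order. By Kolmogorov's maximal inequality, with probability at least $1-\eta$ these two contributions total at most $\varepsilon^2$ in absolute value over every time interval. Each single step also has size at most $\varepsilon^2$.

On this event, a stay in $\mathcal I$ lowers $c$ by at most $\varepsilon^2$. Each stay begins at $c_0\ge b+4\varepsilon$ or at a value of at least $c_+-\varepsilon^2$, so the process never leaves $\mathcal I$ downwards. A stay lasting all $N$ steps would raise $c$ by more than $1$, which is impossible. Hence $c_N\ge c_+-2\varepsilon^2$, and $s_N^2\le20\varepsilon^2$. ∎

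The final accuracy depends on neither the outliers nor the dimension. For noiseless inliers and the sign nonlinearity, $\varepsilon$ can be arbitrarily small.

As an example, let $n=2$. Put the inliers on the first axis with second moment $\Lambda$, put the outliers at $(0,\pm r)$, and take $\lambda=2\Lambda$. Every stable gate has $u_1=0$.

- If $pr^2\le\lambda$, then $u_2=0$ and the gate is fully open.
- If $pr^2>\lambda$, then $1+r^2|u_2|^2=pr^2/\lambda$. The gated second moment of the outliers is $\lambda^2/(pr^2)$, which decreases as they move away.

This example also shows that Theorem 5 needs a condition on the initial value. For $\Lambda<pr^2<2\Lambda$ and $g(y)=\tanh(\beta y)$, the second derivative of the fitting criterion at the wrong normal $e_1$ is at least $\beta(pr^2-\Lambda)>0$. Section 4.3 removes the condition by changing the inputs of the gate.

### 4.2 Centering the data

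Subtracting the mean before fitting must also be done robustly. For this, feed the gate the differences $x-x'$ of independent inputs. If $D$ has covariance at most $\Lambda I$ and $p<1/2$, the differences obey (1) with outlier fraction $2p$ and inlier second moment at most $2\Lambda I$.

Call a real number an *approximate median* of a variable if both closed tails at that number have probability at least $(1+2p)/4$. Every median qualifies.

**Theorem 6.** *Let $D$ have mean $\mu$ and covariance at most $\Lambda I$, and let $p<1/2$. Let $u$ be a $K$-gate for the differences, with $\lambda=256\Lambda/(1-2p)$. Let the real and imaginary parts of $m$ be approximate medians of those of $u^Tx$, and put*

$$S=\{x:|u^Tx-m|\le1/2\}.$$

*Then $P(S)\ge15/32$, $\operatorname{Cov}(x\mid S)\preceq10K\lambda I$, and*

$$\|E\{x\mid S\}-\mu\|\le90\sqrt{\frac{Kp\Lambda}{1-2p}}. \tag{13}$$

*Proof.* By (6) with outlier fraction $2p$,

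$$E_D|u^T(x-\mu)|^2\le\Lambda\|u\|^2\le p(1-2p)/32.$$

Both tails at an approximate median have $D$-probability at least $(1-2p)/4$. Chebyshev's inequality, applied to the real and imaginary parts, gives $|m-u^T\mu|^2\le p/8\le1/16$. A second application gives

$$D(S^c)\le p(1-2p)/2\le1/16.$$

Hence $P(S)\ge(1-p)D(S)\ge15/32$.

If $x,x'\in S$, then $q(x-x')\ge1/4$. The first condition in (6) gives

$$\tfrac12P(S)^2\operatorname{Cov}(x\mid S)\preceq K\lambda I,$$

which proves the covariance bound.

By Cauchy–Schwarz, conditioning a distribution with covariance at most $BI$ on an event of probability $1-t$ moves its mean by at most $\sqrt{Bt/(1-t)}$. Thus $E_D\{x\mid S\}$ is within $\sqrt{p\Lambda}$ of $\mu$. Within $S$ the odds of an outlier are at most $3p$, so $E_D\{x\mid S\}$ is also within $\sqrt{30Kp\lambda}$ of $E\{x\mid S\}$. Adding the two distances gives (13). ∎

The order of (13) is optimal for all $p<1/2$; see Chen et al. (2025).

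For fixed $p$, Theorem 6 gives a one-pass estimator, even when the inputs are unbounded.

1. Take the sample median of $O(\log n)$ fresh values, one coordinate at a time. With probability $0.99$ these are all approximate medians. The Chebyshev argument above places the resulting point within $O(\sqrt{n\Lambda})$ of $\mu$.
2. Discard inputs outside a ball of radius $O(\sqrt{n\Lambda})$ about this point, chosen to lose at most a fraction $p(1-2p)/2$ of the inliers. This changes $p$, $1-2p$ and $\Lambda$ by constant factors, and moves $\mu$ by at most $\sqrt{p\Lambda}$.
3. Apply Theorem 3 to the differences, with $\rho=O(n)$. Estimate $m$ by sample medians, and average $O(n)$ inputs that fall in $S$.

With probability at least $0.9$, the error is $O(\sqrt{p\Lambda/(1-2p)})$. The estimator stores $O(n)$ numbers and reads $O(n^2\log^3n)$ inputs.

### 4.3 Fitting without an initial guess

Now let a preprocessing layer supply the products $x_ix_j$. Write $\Sigma=E_D\{xx^T\}$, and assume that

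$$\operatorname{Var}_D(x^TAx)\le\kappa\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2 \tag{14}$$

for all symmetric $A$. Expanding the variance shows that (14) holds for every linear image of independent standardized variables whose fourth moments are at most $\kappa$, where $\kappa\ge2$.

We use repeated whitening in the manner of Cheng et al. (2019). Put

$$\varepsilon=90\sqrt{K\kappa p/(1-2p)},$$

and start from any positive definite $H_0\succeq\Sigma$. In round $t$, apply Theorem 6 with $\Lambda=\kappa$ to the features $H_t^{-1/2}xx^TH_t^{-1/2}$. If $S_t$ is the set of accepted inputs, put

$$C_t=E\{xx^T\mid S_t\},\qquad H_{t+1}=C_t+2\varepsilon H_t.$$

**Theorem 7.** *Suppose $p<1/2$ and $\varepsilon\le1/6$. Whichever $K$-gates are found, the averaged linear anti-Hebbian rule, run on the inputs in $S_t$, converges from almost every initial value to a unit vector $w$ with*

$$w^T\Sigma w\le(1+6\varepsilon)\lambda_{\min}(\Sigma)+2^{-t}\|H_0\|. \tag{15}$$

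*Proof.* If $H_t\succeq\Sigma$, then (14) bounds the covariance of the inlier features by $\kappa I$. Theorem 6 gives

$$-\varepsilon H_t\preceq C_t-\Sigma\preceq\varepsilon H_t.$$

Therefore $\Sigma+\varepsilon H_t\preceq H_{t+1}\preceq\Sigma+H_t/2$. By induction, $H_t$ is positive definite and $\Sigma\preceq H_t\preceq2\Sigma+2^{-t}H_0$.

The averaged rule has the solution $e^{-sC_t}w_0/\|e^{-sC_t}w_0\|$ at time $s$. For almost every $w_0$ it converges to a minor eigenvector $w$ of $C_t$. Comparing $w$ with a minor eigenvector of $\Sigma$ gives

$$(1-2\varepsilon)w^T\Sigma w\le(1+2\varepsilon)\lambda_{\min}(\Sigma)+2\varepsilon2^{-t}\|H_0\|.$$

This implies (15). ∎

The fit thus comes within a factor $1+O(\sqrt{\kappa p})$ of the Total Least Squares optimum of the inliers. The permitted outlier fraction depends on neither the dimension nor the spectrum of $\Sigma$.

### 4.4 The principal component

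With a smaller weight decay, the gating units themselves perform robust principal component analysis.

**Corollary 2.** *Suppose $E_D(v^Tx)^4\le\kappa(v^T\Sigma v)^2$ for all real $v$, and let $\lambda_1=\|\Sigma\|$. If*

$$0<\lambda\le(1-p)(1-\sqrt{\kappa p})\lambda_1,$$

*then at every stable point the real or the imaginary part of $u$ is a nonzero vector $a$ with*

$$\frac{a^T\Sigma a}{a^Ta}\ge\frac{\lambda}{1+2\sqrt{\kappa p}}.$$

*Proof.* Let $s=E_D|z|^2$. Apply (7) to a leading eigenvector of $\Sigma$. Using $q\ge1-2|z|^2$ and Cauchy–Schwarz, we get $\lambda\ge(1-p)\lambda_1(1-2\kappa s)$. Hence $s\ge\frac12\sqrt{p/\kappa}$. Now (8) gives $\lambda\|u\|^2\le(1+2\sqrt{\kappa p})s$. Both $s$ and $\|u\|^2$ are sums over the real and imaginary parts, and the claim follows. ∎

For the largest permitted $\lambda$, the vector $a$ captures a fraction $1-O(\sqrt{\kappa p})$ of $\lambda_1$.

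## 5 Conclusion

One real neuron can be trapped by outliers, and a gate based on one real projection cannot bound their variance. Two Hebbian neurons with a shared logarithmic nonlinearity bound it at every stable point. It therefore does not matter which stable point the gate reaches.

The network with $3n$ weights protects a hyperplane fit from all initial values outside a band about the wrong directions. Our result without an initial guess needs $O(n^2)$ weights. Both fitting theorems require a small outlier fraction, although one that is independent of $n$, while the centering theorem reaches $1/2$. We have assumed a known bound on the scale of the inliers and have not optimized the constants. Whether a gate can be learned in one pass from nearly $n$ inputs, with $O(n)$ weights, is not settled here.

## 6 Appendix

In both proofs we rescale $x$ and $u$ so that $\lambda=1$.

### Proof of Theorem 2

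(a) For bounded inputs, $J$ is real analytic, has a Lipschitz gradient, and tends to $-\infty$ at infinity. Hence every trajectory is bounded. A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

For a $C^1$ map with everywhere invertible derivative, the initial values that converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of the flow, whose derivative at a critical point is $\exp(\nabla^2J)$.

(b) We use a saddle escape argument of the kind introduced by Ge et al. (2015). Put $V=-J$, and write (4) as

$$u_{k+1}=u_k-\gamma(\nabla V(u_k)+\zeta_k)+\sqrt{\gamma T}\,\xi_k,$$

where $\zeta_k$ has conditional mean zero. Let $M=\lceil C(n+R^3+1/\delta+1/\eta)\rceil$ for a large absolute constant $C$. The first three derivatives of $\log(1+|z|^2)$ are bounded. Thus $\nabla V$ and $\nabla^2V$ are $M$-Lipschitz, $\|\zeta_k\|^2\le M$, $V\ge-M/2$, and $2n\le M$. Choose

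$$T=M^{-22},\qquad\gamma=M^{-29},\qquad N=M^{51},\qquad\ell=M^{31}.$$

Taylor's inequality gives

$$EV(u_{k+1})\le EV(u_k)-\tfrac\gamma2E\|\nabla V(u_k)\|^2+\gamma TM^2.$$

Sum this over the first $2N$ steps. If $k$ is uniform in $\{0,\dots,N-1\}$ and $0\le j\le\ell$, we obtain

$$E\|\nabla V(u_{k+j})\|^2\le5M^2T. \tag{16}$$

By Markov's inequality, $\|\nabla V(u_k)\|>\delta$ has probability at most $\eta/2$.

Let $d_j=u_{k+j}-u_k$. Separating the gradient terms from the martingale terms, and using (16) and $\gamma\ell=M^2$, gives

$$E\|d_j\|^2\le10M^6T+4M^3T\le16M^6T. \tag{17}$$

Let $\mathcal B$ be the event that $\nabla^2V(u_k)$ has an eigenvalue $-\nu<-\delta$. On this event, choose a corresponding unit eigenvector $v\in\mathbb R^{2n}$ and put $\omega=(1+\gamma\nu)^{-1}$. Note that $1/M\le\nu\le M$. We have

$$v^Td_{j+1}=(1+\gamma\nu)v^Td_j-\gamma v^T\nabla V(u_k)-\gamma r_j-\gamma v^T\zeta_{k+j}+\sqrt{\gamma T}\,v^T\xi_{k+j},$$

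where $|r_j|\le M\|d_j\|^2$. Multiplying by $\omega^{j+1}$ and summing over $j<\ell$ gives

$$A+G=\omega^\ell v^Td_\ell+\gamma\sum_{j<\ell}\omega^{j+1}\big(r_j+v^T\zeta_{k+j}\big). \tag{18}$$

Here $A$ is determined by the history up to time $k$, and $G=\sqrt{\gamma T}\sum_{j<\ell}\omega^{j+1}v^T\xi_{k+j}$.

Given that history, $G$ is centered Gaussian. Its first $1/(\gamma M)$ terms already contribute variance at least $e^{-2}T/M$. The conditional mean of $|A+G|$ is therefore at least $\frac14\sqrt{T/M}$.

On the right side of (18), use $\omega^\ell\le e^{-M/2}$, the bound (17), and the orthogonality of martingale differences. This gives

$$\tfrac14\sqrt{T/M}\,\Pr(\mathcal B)\le4M^3e^{-M/2}\sqrt T+16M^9T+M^{3/2}\sqrt\gamma.$$

Hence

$$\Pr(\mathcal B)\le16M^{7/2}e^{-M/2}+68M^{-3/2}\le\eta/2.$$

∎

### Proof of Theorem 3

Let $\Pi$ be the radial projection onto the ball $\|u\|^2\le2p$. For a constant $K$ to be chosen, put

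$$L=2\log(8n),\quad \gamma=\frac1{LR^2},\quad t_0=\Big\lceil\frac{L}{\gamma K}\Big\rceil,\quad N=\lceil pR^2\log(1+2R^2)\rceil.$$

Start from $u=0$ and perform $N$ rounds, each with two steps.

1. Keep $u$ fixed and draw a uniform real unit vector $v_0$. Run the gated Hebbian rule $v_{j+1}=v_j+\gamma q(x_j)(v_j^Tx_j)x_j$ for a uniformly random number of steps below $t_0$. Let $v$ be the normalized result.
2. Replace $u$ by $\Pi(u+e^{i\theta}v/R)$, with $\theta$ uniform on $[0,2\pi)$.

The output is the value of $u$ at the start of a uniformly random round. It always satisfies the second condition in (6). Within a round, write $C=E\{qxx^T\}$ and $\nu=\|C\|\le R^2$.

*The gain in step 2.* Outside the ball, (10) is at most $\|u\|^2/2+p-\|u\|^2\le0$. Thus $\Pi$ does not decrease $J$.

If $|z'-z|\le1$, then $1+|z'|^2\le3(1+|z|^2)$. By (9), the function

$$z'\mapsto\log(1+|z'|^2)-\frac{|z'-z|^2}{9(1+|z|^2)^2}$$

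is subharmonic on this disc. Apply the mean value inequality on the circle of radius $|v^Tx|/R$ and average over $x$. It follows that step 2 increases $2J$, on average over $\theta$, by at least

$$\big(v^TCv/9-1\big)/R^2. \tag{19}$$

*The direction found in step 1.* We claim that $\nu>K$ implies $E\{v^TCv\}\ge cK$, for an absolute constant $c>0$. The second moment argument follows Jain et al. (2016).

Let $t=\lceil L/(\gamma\nu)\rceil\le t_0$, so that $L\le t\gamma\nu\le2L$. Let $B$ be the product of the first $t$ matrices $I+\gamma q(x_j)x_jx_j^T$, and let $a$ be a leading unit eigenvector of $C$. Independence gives

$$E\|Ba\|\ge E\,a^TBa=(1+\gamma\nu)^t\ge e^{L/2}$$

and

$$E\|Ba\|^2\le(1+2\gamma\nu+\gamma^2R^2\nu)^t\le e^2(1+\gamma\nu)^{2t}.$$

By the Paley–Zygmund inequality, $\|B\|\ge e^{L/2}/2$ with probability at least $1/(4e^2)$. Given $B$, the same inequality shows that $\|Bv_0\|^2\ge\|B\|^2/(2n)$ with probability at least $1/12$. On these two events,

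$$\log\|v_t\|^2\ge L-\log(8n)=L/2.$$

The norms $\|v_j\|$ never decrease. If the rule is continued to time $t_0$, we therefore have $E\log\|v_{t_0}\|^2\ge c'L$ for an absolute constant $c'>0$.

On the other hand, step $j$ increases $\log\|v_j\|^2$ by at most $3\gamma q(x_j)(x_j^Tv_j)^2/\|v_j\|^2$. Since $K<R^2$, we have $t_0\le2L/(\gamma K)$. Hence

$$c'L\le3\gamma t_0E\{v^TCv\}\le\frac{6L}{K}E\{v^TCv\},$$

which proves the claim.

*Conclusion.* Initially $J=0$, and on the ball $2J\le p\log(1+2R^2)$. Let $\pi$ be the probability that the output has $\nu>K$. Summing (19) over the rounds gives

$$\frac N{R^2}\Big(\frac{cK\pi}9-1\Big)\le p\log(1+2R^2).$$

Thus $\pi\le18/(cK)$, which is at most $0.01$ for a suitable absolute constant $K=K_0$. At most $Nt_0$ inputs are used. ∎
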